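# The fastest growth of a market filtered by buyer feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a rating system can achieve in the Internet market of Laureti, Slanina, Yu and Zhang when honesty has to be inferred from sales. We take their case of maximal selection, with each sale either good or bad. Sellers leave at unit rate, arrive with empty records, and never decline in number. In a stationary market growing at rate $r$, no rule gives buyers a satisfaction above $\max\{(1-\sqrt\beta)^2,1/2\}$, where $\beta=r/(2+2r)$. No smaller bound holds for all profit margins $m$. For fixed $m$ and a small inflow $c$ of buyers, known honesty allows growth at rate $2c/3$, whereas the best stationary rule gives asymptotically $c^2/(2+2m)$. Rules that use the calendar do better. The optimum over all rules and initial populations is asymptotically $c^2/(2\mu(1-\mu))$, with $\mu=\min(m,1/2)$. It is approached by periodic fairs, during which even known cheats may trade.

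*Keywords:* Reputation; Asymmetric information; Replicator dynamics; Cheap pseudonyms.

## 1. The Problem

A commercial web-site needs new sellers in order to grow, and a new seller has no record. The faster the site grows, the more of its trade is entrusted to people about whom nothing is known.

Laureti, Slanina, Yu and Zhang [1] described such a site as two interacting populations. Satisfied buyers stay, profitable sellers are imitated, and a profitable market attracts casual sellers of every degree of honesty. They found that the site grows faster when buyers give more weight to reputation. In their equations reputation is a function of honesty from the day a seller arrives, and they argue that fluctuations in single transactions should not affect average satisfaction.

How much of this growth survives if reputation has to be earned? We keep all the mean payoffs of [1], let single sales fluctuate, and optimize over every way of using the records. Under the assumptions of Section 2, for a fixed profit margin $m>0$ and an inflow of buyers $c\to0$, we find the following.

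| Purchases depend on | Growth rate, to leading order |
|---|---|
| true honesty | $2c/3$ (attained) |
| the seller's record, in a stationary market | $c^2/(2+2m)$ (optimal) |
| the record and the calendar | $c^2/(2\mu(1-\mu))$, $\mu=\min(m,\frac12)$ (optimal) |

The loss of a whole power of $c$ has a simple origin. A bad sale exposes one seller, but its extra profit attracts one imitator, whose record is clean. Banning every exposed cheat therefore leaves the hidden cheats as fit as the honest sellers. To remove them, the site must turn buyers away from sellers with clean records, most of whom are honest.

That clean records have a social cost is the idea of Friedman and Resnick [2]. They showed that no equilibrium of a repeated matching game does much better than one in which newcomers pay their dues, and our admission lottery is a form of such dues. Dellarocas [3] bounded the efficiency of feedback on a strategic seller who may change his name. More recently, Choly et al. [4] gave a price for new identities that suffices to make purely fraudulent ones unprofitable. Evolving populations of sellers were studied in [5,6] under particular binary reputation schemes. Here the number and the honesty of the newcomers both respond to the rule, and the rule may use the entire record. We know of no earlier bound on growth in this setting.

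## 2. The Model

There are $B(t)$ buyers and $S(t)$ sellers. We use the mean-field description of maximal selection in [1], for a large market (product overlap equal to one) and a continuum of honesty levels $h\in[0,1]$. Each seller is then visited by buyers at Poisson rate $\eta=B/S$.

Put $x=1-h$. Each sale by a seller of type $x$ is *bad* with probability $x$, independently of the past. A good sale pays $1$ to the buyer and $m$ to the seller. A bad sale pays them $0$ and $1+m$. The mean payoffs are $h$ and $g=m+x$, as in [1].

A seller's record lists the dates of his visits and the outcomes of his sales. He is *clean* until his first bad sale, and *marked* afterwards. A *rule* declares him *open* or *closed* at each time, and a visit produces a sale exactly when he is open. The decision may be any measurable function of the date, his registration date, his past record, and random numbers independent of $x$. This covers every rating form and every response of buyers to it.

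Let $\langle\psi;E\rangle$ be the sum of $\psi(x)$ over the sellers with property $E$, divided by $S$. Set $I=\langle1;\text{closed}\rangle$ and $C=\langle x;\text{open}\rangle$. The average satisfactions of buyers and sellers are $\Gamma_B=1-\ell$ and $\Gamma_S=1+s$, where

$$\ell=I+C,\qquad 1+s=\eta\langle g;\text{open}\rangle=\eta m\,(1-I+C/m).\tag{1}$$

Let $S(dx)$ count the sellers of each type, and let $f(x,t)$ be the fraction of them who are open. The equations of [1], with $c$ for their $c_B$, read

$$\dot B=(c-\ell)B,\qquad \dot S(dx)=sS\,dx+\eta gf\,S(dx)-S(dx).\tag{2}$$

They imply

$$\dot S=2sS,\qquad \frac{d}{dt}\ln\eta=c-\ell-2s.\tag{3}$$

We make two assumptions.

**(A)** The three terms of the sellers' equation are actual flows: casual entry, entry of imitators, and exit at unit rate regardless of the record. Newcomers have empty records. Some such choice is needed, because [1] fixes only net flows. Section 6 treats other exit rates.

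**(B)** We have $s\ge0$ at all times, so the number of sellers never declines. In this regime (2) needs no truncation at zero.

The growth rate of a solution is $r=\limsup t^{-1}\ln B(t)$. Let $r_{\rm all}(c,m)$ be its supremum over all rules and initial populations. In a *stationary state* the rule ignores the calendar, and $\eta$, $s>0$ and the distribution of types, ages and records are constant. Let $r_{\rm st}(c,m)$ be the supremum over these states.

In a stationary state $r=2s=c-1+\Gamma_B$. By (2), the distribution $\sigma$ of types obeys

$$(1-R)\,\sigma(dx)=\beta\,dx,\qquad R=ngf,\quad n=\frac{\eta}{1+r},\quad \beta=\frac{r}{2(1+r)}.\tag{4}$$

This is the equilibrium equation of [1]. It has the form of Kingman's balance between selection and mutation [7].

For comparison, suppose that honesty is known and only sellers with $h=1$ are open. This is the limit $\alpha\to\infty$ of the purchase probability $h^\alpha$ of [1]. Equation (4) then holds with $nm=1$ and an atom of mass $1-\beta$ at $x=0$. Hence $\Gamma_B=1-\beta$ and $r=\frac23c+O(c^2)$.

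## 3. Stationary rules

### What records can distinguish

In a stationary state the age of a seller is exponential with rate $1+r$, whatever his type. A seller of type $x'$ has therefore made $nf(x')$ sales on average.

Give two sellers of types $x$ and $x'$ the same age, visits and random numbers, and decide their sales with the same uniform variables. Their records agree until one of these variables falls between $x$ and $x'$. At each sale this has probability $|x'-x|$, so

$$|f(x)-f(x')|\le n|x'-x|\,f(x').\tag{5}$$

In particular $R$ is Lipschitz. It follows that $R<1$ everywhere, since otherwise (4) would give $\sigma$ infinite mass. Thus $\sigma$ has the density $\beta/(1-R)$, which we also call $\sigma$.

Take $x<x'$ and let primes denote values at $x'$. By (4) and (5),

$$\beta\,\frac{f\sigma-f'\sigma'}{\sigma\sigma'}=f-f'-n(x'-x)ff'\le(1-f)(f-f')\le(1-f)\,nx'f'.\tag{6}$$

For $0<u<1$ define

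$$A(u)=\int_0^u f\sigma,\qquad a=\int_0^u\sigma,\qquad p=\frac{A(u)}{a},\qquad T=\int_0^1f\sigma .$$

Multiply (6) by $\sigma\sigma'$ and integrate over $x<u<x'$. The left side gives $\beta(A-uT)$. The expression $(1-f)(f-f')$ gives

$$(1-a)\int_0^uf(1-f)\sigma-a(1-p)(T-ap),$$

and the remaining integral is at most $ap(1-p)$ by concavity. The last expression in (6) gives at most $a(1-p)nC$. Hence

$$\beta\,(A-uT)\le a(1-p)\min\{p-T,\;nC\}.\tag{7}$$

### The upper bound

We have $\Gamma_B=\int_0^1A(u)\,du$ and $A\le T$. If $A-uT\le kA$ with $0\le k<1$, then $A\le T\min\{1,u/(1-k)\}$. Therefore

$$A-uT\le kA\ \text{ for all }u\quad\Longrightarrow\quad \Gamma_B\le T(1+k)/2.\tag{8}$$

For $p>0$ we have $a(1-p)(p-T)=A(1+T-p-T/p)\le A(1-\sqrt T)^2$. So (7) gives

$$A-uT\le A(1-\sqrt T)^2/\beta,\tag{9}$$

which is trivially true when $p=0$.

Suppose first that $\beta\le1/9$, and put $z=\sqrt T$. If $z\le1-\sqrt\beta$, then $\Gamma_B\le T\le(1-\sqrt\beta)^2$. Otherwise (8) gives $\Gamma_B\le Q(z)$, where

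$$Q(z)=\frac{z^2}{2}\Big(1+\frac{(1-z)^2}{\beta}\Big),\qquad \frac{dQ}{dz}=z\Big(1-\frac{(1-z)(2z-1)}{\beta}\Big).$$

The concave function $(1-z)(2z-1)$ is at least $\beta$ at $z=1-\sqrt\beta$ and vanishes at $z=1$. Between these points $Q$ therefore decreases and then increases. Its values at the two ends are $(1-\sqrt\beta)^2$ and $1/2$.

If $\beta>1/9$, then (9) remains true with $1/9$ in place of $\beta$, and we obtain $\Gamma_B\le1/2$. In all cases $\Gamma_B\le\max\{(1-\sqrt\beta)^2,1/2\}$.

For small $c$ we can also see the effect of $m$. Since $1-T+C=c-r<c$, we have $T\ge1-c$ and $C\le c$. Take $u=\sqrt c$. Markov's inequality gives $A\ge T-C/u$, so $A-uT\ge1-3\sqrt c$. Also $nmT\le\int R\sigma<1$. Using both halves of (7),

$$c>(1-p)+(p-T)+C\ge(1-p)+\frac{\beta(1+mT)(1-3\sqrt c)}{1-p}.$$

Thus $c^2\ge4\beta(1+mT)(1-3\sqrt c)$, and $r\le(1+o(1))\,c^2/(2+2m)$.

### Rules that approach it

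Admit each newcomer with a fixed probability $p\in(0,1)$, and keep the others closed. Close an admitted seller for good at his first bad sale. Then

$$f=\frac{p}{1+nx},\qquad \sigma=\frac{\beta(1+nx)}{1-pnm+(1-p)nx}.$$

As $n$ goes from $0$ to $1/(pm)$, the mass of $\sigma$ increases strictly from $\beta$ to infinity. Exactly one value of $n$ makes it equal to one, and this value is continuous in $r$. We obtain a stationary state with inflow $c=r+1-\Gamma_B$. In this state

$$p-\Gamma_B=\beta p\int_0^1\frac{(n+1)x\,dx}{1-pnm+(1-p)nx}\le\frac{\beta p\,(n+1)}{1-pnm+(1-p)n}\le\frac{\beta p\,(1+pm)}{1-p}.\tag{10}$$

The first inequality holds because the integrand increases with $x$. The second holds because the middle expression increases with $n$.

The choice $p=1-\sqrt\beta$ gives $\Gamma_B\ge(1-\sqrt\beta)^2(1-m\sqrt\beta)$, which approaches the first branch of the bound as $m\to0$.

For the second branch, keep everybody open. Again one value of $n$ normalizes $\sigma$. It satisfies $n\le1/m$ and $1-n(m+1)\le\beta\le1-nm$. As $m\to\infty$, the density $\sigma$ therefore tends uniformly to $1$, and $\Gamma_B\to1/2$.

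Finally, fix $m$ and $\varepsilon\in(0,1)$, and take $p=c/2$. At $r_0=(1-\varepsilon)c^2/(2+2m)$, inequality (10) gives $1-\Gamma_B\le c-\varepsilon c/2$. For small $c$ the continuous function $r+1-\Gamma_B(r)$ is thus below $c$ at $r_0$, and it equals $c$ at some larger $r$. We have proved the following.

**Theorem 1.** *Under (A), every stationary state with growth rate $r>0$ satisfies*

$$\Gamma_B\le\max\{(1-\sqrt\beta)^2,\ 1/2\},\qquad \beta=\frac r{2(1+r)}.$$

*For each $r$, this is the supremum over all rules, margins and inflows. For each fixed $m>0$,*

$$r_{\rm st}(c,m)\sim\frac{c^2}{2(1+m)}\qquad(c\to0).$$

The two branches meet at $r=(\sqrt2-1)/2$. Beyond this speed, no stationary rule serves buyers better than blind purchase from a uniform pool of sellers. At $c=0.9$, the value used in most figures of [1], known honesty gives $r\approx0.695$. Theorem 1 gives $r_{\rm st}\le0.4$ for every $m$.

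## 4. Market fairs

Casual sellers arrive only while $s>0$. A site that concentrates its profits in short periods can therefore recognize suspects by their registration date. It can raise those profits further by letting known cheats trade during the same periods.

Fix $\varepsilon\in(0,1)$ and put

$$d=\varepsilon c,\qquad w=c-d-c^{3/2},\qquad \rho=\frac{md}{1+m},\qquad \delta=\eta m-1.$$

Hold a *fair* in each interval $[jc,\,jc+wc)$, $j=0,1,\dots$ During a fair everybody is open. Sellers who register during a fair are *guests*, and are closed between fairs. Let $G$ be their share.

The other sellers are *regulars*. We start with three kinds of them: honest ones ($x=0$), clean cheats ($x=1$) and marked cheats ($x=1$), with shares $H$, $N$ and $M$. Between fairs we open marked regulars with probability $v=1-N/(\rho H)$ and clean regulars with probability $\phi$, using a fresh coin for each visit. The value of $\phi$ is chosen to make $s=0$:

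$$\eta\,\big[\phi\,(mH+(1+m)N)+v(1+m)M\big]=1.\tag{11}$$

Only imitators enter between fairs, so no other kind of regular ever appears. The shares evolve as follows.

| | between fairs | during fairs |
|---|---|---|
| $\dot H$ | $(\eta m\phi-1)H$ | $-(1+2s)H$ |
| $\dot N$ | $(\eta m\phi-1)N+\eta(1+m)vM$ | $-(\eta+1+2s)N$ |
| $\dot M$ | $\eta\phi N-M$ | $\eta N-(1+2s)M$ |
| $\dot G$ | $-G$ | $(1+2s)(1-G)$ |
| $\dot v$ | $-\eta(1+m)vM/(\rho H)$ | $\eta(1-v)$ |

During a fair $\ell=D$ and $s=\delta+\eta D$, where the mean type $D$ lies between $N+M$ and $N+M+G$. Together with (3) and the equation for the types of the guests, this system is locally Lipschitz between switching times. Its solution gives $\phi$ and $v$ as functions of the date, as a rule requires.

Start from $\delta=c-d$, $G=w$, $M=\rho/m$ and $v=0$. We show that, for small $c$, the solution never leaves the region

$$0<\delta<2c,\qquad G<2c,\qquad \frac{\rho}{2m}<M<\frac{2\rho}m,\qquad 0<\phi<1,$$

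where $\phi$ is defined by (11) at all times. The following estimates hold uniformly up to the first exit.

The last row of the table keeps $v$ in $[0,1]$. Hence $H=1-O(c)$, $\phi=1+O(c)$ and $0\le s=O(c)$.

Let $\mathbf 1_F$ be the indicator of the fairs. Then $\dot G=-G+(1+O(c))\mathbf 1_F$. The integral of $\mathbf 1_F-w$ over any interval is $O(c^2)$, so $G=w+O(c^2)$.

Each fair raises $v$ by $O(c^2)$. Between fairs $v$ decays at a rate of at least $1/(2m^2)$, for a time $c(1-w)$. Thus $v=O(c)$ and $N=\rho+O(c^2)$. It follows that $\dot M=\rho/m-M+O(c^2)$, and therefore

$$M=\rho/m+O(c^2),\qquad N+M=d+O(c^2),\qquad H=1-w-d+O(c^2).$$

Equation (11) now gives $\phi=1+w-\delta+O(c^2)$. Between fairs $\ell=1-\phi H=\delta+d+O(c^2)$, so (3) becomes

$$\dot\delta=c-d-\delta+O(c^2)+O(c)\mathbf 1_F .$$

Consequently $\delta=c-d+O(c^2)$ and $\phi=1-c^{3/2}+O(c^2)$. All these values lie strictly inside the region. The solution therefore exists for all time and satisfies (B).

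During fairs $s\ge c-d+d/m-O(c^2)$, and fairs occupy a fraction $w$ of the time. Since $\ln\eta$ is bounded, $B$ grows as fast as $S$, and

$$r\ge\big(2(1-\varepsilon)(1-\varepsilon+\varepsilon/m)-o(1)\big)c^2 .$$

For $m<1/2$ take $1-\varepsilon=1/(2-2m)$. For $m\ge1/2$ let $\varepsilon\to0$. In both cases

$$\liminf_{c\to0}\frac{r_{\rm all}}{c^2}\ge\frac1{2\mu(1-\mu)},\qquad\mu=\min(m,1/2).\tag{12}$$

## 5. Arbitrary rules

Could a more elaborate calendar do better? Fix $m$, let $c$ be small, and consider any solution satisfying (A) and (B). Pointwise estimates below hold for all large $t$, with constants independent of the rule and of the initial population. Sellers registered before any fixed date have an exponentially vanishing share, and we disregard them.

For a bounded weight $\psi\ge0$ define

$$N_\psi=\langle\psi;\text{clean}\rangle,\qquad J_\psi=\langle\psi;\text{clean, closed}\rangle,$$

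$$M_\psi=\langle\psi;\text{marked}\rangle,\qquad P_\psi=\eta\langle g\psi;\text{marked, open}\rangle.$$

As before, $\delta=\eta m-1$, and $D=N_x+M_x$ is the mean type. Note that $C\le D\le\ell$.

### All deviations are of order $c$

By (1) and (B), $(1+\delta)(1+\ell/m)\ge1$. So $\lambda=\ln(1+\delta)$ satisfies $\lambda\ge-\ell/m\ge-1/m$, and (3) gives $\dot\lambda\le c+m\lambda$. If $\lambda$ ever fell below $-c/m$, it would tend to $-\infty$. Hence $\lambda\ge-c/m$.

When $\delta\ge0$, equation (1) gives $\ell+s\ge\delta/(1+\delta)$, so $\dot\lambda\le c-\delta/(1+\delta)$. Thus $\delta=O(c)$. Integrating (3), we find $\int_t^{t+1}(\ell+2s)=O(c)$.

Since $\dot D\ge-(1+2s)D$ and $D\le\ell$, it follows that $D=O(c)$. Equation (1) and the inequality $\dot M_1\le\eta D-M_1$ then give

$$\delta,\ D,\ s,\ I,\ M_1=O(c),\qquad I=\delta-s+C/m+O(c^2).\tag{13}$$

A bar will denote the limit of time averages, along a sequence of horizons on which $t^{-1}\ln B\to r$ and all the averages we use converge. Then $r=2\bar s$, and the derivative of a bounded function averages to zero.

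Write $F\approx F_1$ when $\overline{|F-F_1|}=O(c^2)$. Integration against $e^{-t}$ shows that

$$F\text{ bounded and }\dot F\approx-F\quad\Longrightarrow\quad F\approx0.\tag{14}$$

### The balance of clean sellers

Let $\pi_t$ be the distribution of types among the newcomers at time $t$. By (2),

$$(1+2s)\,\pi_t(\psi)=s\int_0^1\psi+P_\psi+\eta\langle g\psi;\text{clean, open}\rangle.\tag{15}$$

In particular $\pi_t(x)=O(c)$. An open clean seller attracts imitators at rate $\eta(m+x)$ and becomes marked at rate $\eta x$. The terms in $x$ cancel, leaving

$$\dot N_\psi=s\int_0^1\psi+P_\psi+(\delta-2s)N_\psi-(1+\delta)J_\psi.\tag{16}$$

Let $j(u,t)\,du$ be the share, at time $t$, of clean closed sellers who registered in $du$. Put $W(u)=\int_u^\infty j(u,t)\,dt$. Since $j(u,t)\le(1+O(c))e^{u-t}$, we have

$$W\le1+O(c),\qquad \overline W=\overline{J_1}=O(c).$$

Among sellers registered on the same date, a history with $i$ good and $k$ bad sales has likelihood $(1-x)^ix^k$, times a factor independent of $x$. A clean history thus reweights $\pi_u$ by $(1-x)^i$. This cannot increase the mean of $x$. If $\psi$ vanishes on $[0,\varepsilon)$, it multiplies the mean of $\psi$ by at most $1/\pi_u([0,\varepsilon))=1+O(c/\varepsilon)$. For either kind of weight, with $\varepsilon$ fixed,

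$$\overline{J_\psi}\le(1+O(c))\,\overline{W\,\pi(\psi)}.\tag{17}$$

With $\psi=x$ the right side is $O(c^2)$. Averaging (16), we obtain

$$s\approx0,\qquad P_x\approx0,\qquad J_x\approx0.\tag{18}$$

This already proves $r=O(c^2)$. It remains to find the constant.

### Slow variables

Let $\chi\ge0$ be bounded. By (16) and (18), $\dot N_{x\chi}\approx0$. Moreover

$$\dot M_\chi=\eta(N_{x\chi}-J_{x\chi})-(1+2s)M_\chi\approx N_{x\chi}/m-M_\chi .$$

Applying (14) to $M_\chi-N_{x\chi}/m$, we get

$$N_{x\chi}\approx mM_\chi,\qquad \dot M_\chi\approx0.\tag{19}$$

By (18), $\langle x;\text{marked, open}\rangle\approx0$, so $C\approx N_x\approx mM_1$. From (13) and (3) we obtain $I\approx\delta+M_1$ and $\dot\delta\approx c-\delta-(1+m)M_1$. Another use of (14) gives

$$\delta+(1+m)M_1\approx c,\qquad\dot\delta\approx0.\tag{20}$$

Let $\theta=\langle1;\text{marked, open}\rangle$. Then

$$J_1=I-M_1+\theta\approx\delta+\theta.\tag{21}$$

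Call $F$ *slow* if $F=O(c)$ and $\dot F\approx0$. Suppose that $0\le k(u,t)\le2e^{u-t}$ for $u\le t$, and that $\int k(u,t)\,du=O(c)$. For slow $F$,

$$\overline{\int k(u,t)\,|F(t)-F(u)|\,du}=O(c^3\ln(1/c)).\tag{22}$$

Indeed, ages $t-u$ above $\tau=2\ln(1/c)$ contribute $O(c^3)$. The others contribute at most $O(c)\int_{t-\tau}^t|\dot F|$, whose average is $O(c^3\tau)$.

### The constant

Fix $\varepsilon\in(0,1/4)$. Let $\psi=2(1-x)/(1-2\varepsilon)$ on $[\varepsilon,1-\varepsilon]$ and $\psi=0$ elsewhere, so that $\int\psi=1$. Define

$$U=\delta+\eta D+\eta N_{x\psi}.$$

Both $U$ and $N_\psi$ are slow. Since $0\le s\le\delta+\eta D$, we have $U\ge0$, and (15) gives

$$\pi(\psi)\le U+(1+\delta)N_\psi+P_\psi .$$

Insert this in (17) and average (16). Because $W\le1+O(c)$ and $P_\psi\approx0$, the terms in $P_\psi$ can be dropped at a cost $O(c^3)$:

$$\bar s\le\overline{W(U+N_\psi)}-\overline{\delta N_\psi}+O(c^3).$$

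By (22) with $k=j$, we may replace $W$ by $J_1$. Then (21) gives

$$\bar s\le\overline{J_1U}+\overline{\theta N_\psi}+o(c^2).\tag{23}$$

The second term is negligible, because a rule cannot forgive nearly honest sellers without also forgiving dishonest ones. To prove this, fix an integer $L$. A seller with $Z$ visits is marked with probability at most $xZ$. The number of visits has a bounded second moment, since $\eta$ is bounded and ages have exponential tails. Marked sellers with more than $L$ visits thus have share $O(c/L)$, and contribute $O(c^2/L)$.

Let $k(u,t)\,du$ be the share of the remaining marked open sellers who registered in $du$. Then $k(u,t)\le O(Lc)e^{u-t}$. For each of their histories, the part of the likelihood that depends on the type is at most $x$ everywhere, and at least $\varepsilon^L$ on the support of $\psi$. Since $\pi_u(x)=O(c)$,

$$\int k(u,t)\,\pi_u(\psi)\,du\le O(c)\,\varepsilon^{-L}\langle\psi;\text{marked, open}\rangle.$$

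For fixed $L$ this has average $O(c^3)$. By (15), $N_\psi(u)\le2\pi_u(\psi)+J_\psi(u)$, and $J_\psi\approx0$. So $\int k(u,t)N_\psi(u)\,du$ also has average $O(c^3)$. By (22) we may replace $N_\psi(u)$ by $N_\psi(t)$ at a cost $o(c^2)$. Letting $c\to0$ and then $L\to\infty$, we find $\overline{\theta N_\psi}=o(c^2)$.

For the first term of (23), write $M_1=b_0+b_1$, where $b_0$ is the share of marked sellers with $x<\varepsilon$. Put $y=\delta+(1+m)b_0$. By (20), $c-y\approx(1+m)b_1$.

We have $\theta\le b_0+\langle x;\text{marked, open}\rangle/\varepsilon$. So (21) gives $J_1\le y$, up to an error $\approx0$.

By (19), $U\approx\delta+M_1+M_{x/m+\psi}$. The weight $x/m+\psi$ is at most $\varepsilon/m$ for $x<\varepsilon$, and at most $1/\mu+8\varepsilon$ everywhere. Also $1+1/\mu\le(1+m)/\mu$. Hence, up to errors $\approx0$,

$$U\le y+(1+1/\mu)\,b_1+O(\varepsilon c)\le y+\frac{c-y}{\mu}+O(\varepsilon c),$$

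where the constant in $O(\varepsilon c)$ depends only on $m$.

Both $J_1$ and $U$ are nonnegative, and all these quantities are $O(c)$. We may therefore multiply the two bounds. For every real $y$,

$$y\Big(y+\frac{c-y}{\mu}\Big)\le\frac{c^2}{4\mu(1-\mu)}.$$

So (23) yields $r=2\bar s\le c^2/(2\mu(1-\mu))+O(\varepsilon c^2)+o(c^2)$. Let $c\to0$ and then $\varepsilon\to0$, and compare with (12).

**Theorem 2.** *Under (A) and (B), for each fixed $m>0$, the supremum of the growth rate over all rules and initial populations satisfies*

$$r_{\rm all}(c,m)\sim\frac{c^2}{2\mu(1-\mu)},\qquad\mu=\min(m,1/2),\qquad c\to0.$$

At the margin $m=0.1$ used in [1], the ratio $r_{\rm all}/r_{\rm st}$ tends to $110/9\approx12.2$.

## 6. Slower turnover

Suppose now that sellers leave at a rate $\omega\in[0,1)$, with entry reduced so that the net flows (2) are unchanged. Equation (4) still holds, but ages are exponential with rate $\omega+r$. Records are longer by the factor $K=(1+r)/(\omega+r)>1$, and (5) holds with $Kn$ in place of $n$. Thus (7)–(10) apply to the pair $(f/K,\,Kn)$. Put

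$$\Gamma^*=\max_{0<p\le1}\ p\Big(1-\frac{\beta}{1-p/K}\Big).$$

By (10), the admission lottery approaches $\Gamma^*$ as $m\to0$.

For the converse assume $r\le(\sqrt2-1)/2$, which means $(1-\sqrt\beta)^2\ge1/2$. The argument of Section 3 gives $\Gamma_B\le K(1-\sqrt\beta)^2$. If $K(1-\sqrt\beta)\le1$, this is at most $\Gamma^*$, as we see by taking $p=K(1-\sqrt\beta)$.

Otherwise the choice $p=1$ shows that $\Gamma^*\ge1-\sqrt\beta>2/3$. We may assume $T>\Gamma^*$. For $A>0$, inequality (7) now gives

$$\beta(A-uT)\le A\,(1-p/K)(1-T/p),\qquad 0<p\le1.$$

The coefficient of $A$ is affine in $T$. It is at most $\beta$ at $T=\Gamma^*$, and at most $0$ at $T=1$. So (8) applies with $k=(1-T)/(1-\Gamma^*)$. The resulting bound $T(2-\Gamma^*-T)/(2-2\Gamma^*)$ equals $\Gamma^*$ at $T=\Gamma^*$, and decreases afterwards because $\Gamma^*>2/3$.

**Theorem 3.** *For an exit rate $0\le\omega<1$ and a growth rate $0<r\le(\sqrt2-1)/2$, the supremum of $\Gamma_B$ over stationary states, margins and inflows is $\Gamma^*$.*

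For fixed $\omega<1$ and small $r$, we have $1-\Gamma^*=r/(2-2\omega)$. This loss is linear in $r$, with a coefficient that diverges as $\omega\to1$. The quadratic growth laws therefore depend on the unit turnover of (A), at which one bad sale finances exactly one new seller.

## 7. Comments

Our upper bounds allow the site to see every outcome without error, so no improvement of the rating form can overcome them. They also hold when reports are corrupted by noise that depends only on the outcome, since a rule can simulate such noise. What the site can still exploit is timing. For $m<1/2$ the rule of Section 4 even maintains a stock of known cheats, whose profits draw the casual sellers into short periods.

The constructions start from populations of our choice, and we have not shown that these can be reached from a uniform distribution of honesty. The fairs also use the immediate response of entry to profit in (2).

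Two cases remain open. One is that of solutions on which the number of sellers sometimes declines, where one must also say which records disappear. The other is that of the browsing agents of [1], who can turn from a closed seller to an open one.

## References

[1] P. Laureti, F. Slanina, Y.-K. Yu, Y.-C. Zhang, Buyer feedback as a filtering mechanism for reputable sellers, Physica A 316 (2002) 413; arXiv:physics/0207020.

[2] E. J. Friedman, P. Resnick, The social cost of cheap pseudonyms, J. Econ. Manag. Strategy 10 (2001) 173.

[3] C. Dellarocas, Reputation mechanism design in online trading environments with pure moral hazard, Inf. Syst. Res. 16 (2005) 209.

[4] M. Choly, D. Dubynin, M. Valko, C. Sadova, V. Sumanov, Liquid reputation for a world of agents: newcomer exploration, revocation, and the cost of re-entry, arXiv:2612.38047.

[5] N. Masuda, M. Nakamura, Coevolution of trustful buyers and cooperative sellers in the trust game, arXiv:1103.2648.

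[6] H. Chiba-Okabe, J. B. Plotkin, The evolution of trust under institutional moral hazard, arXiv:2511.21875.

[7] J. F. C. Kingman, A simple model for the balance between selection and mutation, J. Appl. Probab. 15 (1978) 1.
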